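# Optimal Maximal Leakage-Distortion Tradeoff for All Priors at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy mechanisms are usually tuned to one prior, although their output is read by analysts with many different priors. We determine what a single mechanism with bounded maximal leakage can guarantee to all of them, when each analyst post-processes the output using her own prior. The priors are arbitrary, and are classified only by the leakage-distortion tradeoff they would allow if they were known. We solve the problem asymptotically for Hamming distortion on datasets with a large record alphabet, and for squared error on high-dimensional vectors. In both cases, every mechanism has a concave profile that bounds its distortion from below on every class of priors. Conversely, the bounds of every concave profile are met, for all classes simultaneously, by a layered hashing mechanism. This gives the exact price of not knowing the prior. For instance, on $k$ records, staying within an integer factor $\alpha\ge2$ of the known-prior distortion multiplies the leakage by $\log_\alpha(1+(\alpha-1)k)$, up to rounding.

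## I. Introduction

For whose prior should a privacy mechanism be designed? A curator publishes a dataset once, and the release is then used by people who know very different things about it. One analyst may have an accurate model of the population, another may already hold most of the records, and a third may know nothing. A mechanism tailored to one of them can be useless to the others, and a separate release for each would add up the privacy loss.

We study this question with maximal leakage [1], [2] as the privacy measure. Saeidian, Cervia, Oechtering and Skoglund [3] found the optimal mechanism for one record with a known prior under Hamming distortion. Following [4], they also considered sets of priors and asked how priors and mechanisms can be ordered by utility. They argued that the labels of the symbols play no role, because each prior can be sorted. The sorting, however, must be done by someone who knows the prior. For the set $\{(0.9,0.1),(0.1,0.9)\}$ and zero leakage, the sorted problem has value $0.1$, while every mechanism has worst-case distortion at least $1/2$. The value $0.1$ is recovered if the analyst may post-process the output. We adopt this model, in which the analyst knows the prior and the curator does not, and ask three questions:

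- Which collections of guarantees, one for each set of priors, can a single mechanism deliver?
- Is there a simple family of mechanisms containing an optimal one for every such collection?
- How much more leakage is needed than when the prior is known?

Post-processing by Bayesian analysts was studied for differential privacy in [5], where one mechanism is shown to be optimal for all priors on a counting query. This fails for more complex queries [6], and the cost of unknown utilities under local privacy is studied in [7]. Outside privacy, lossless coding with uncertain priors is treated in [8]. Sketches that are decoded against an unknown dataset or side vector are analyzed up to constant or logarithmic factors in [9], [10]. The price of not knowing the metric, rather than the prior, is bounded in [11].

The closest earlier work concerns source coding with side information at the decoder [12]. Zamir [13] used an additive Gaussian test channel to bound the rate loss by half a bit. Heegard and Berger [14] introduced layered binning for several decoders, and the Gaussian case is developed in [15], [16]. Watanabe and Kuzuoka [17] allow an unknown side-information channel within a distortion constraint. Encoders that do not know a codebook appear in [18], where the converse uses the entropy power inequality. Our mechanisms use the layered binning of [14], and our lower bounds use unknown random codebooks as in [18].

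These exact results assume a memoryless source, or one of a prescribed form. Here the prior is any distribution on the whole dataset, and one mechanism must serve all priors together. We show that the problem nevertheless reduces exactly to choosing one concave function of one variable. Under squared error, Costa's concavity of entropy power [19] is the only constraint on what a mechanism can do. To the best of our knowledge, this is the first complete characterization of the guarantees of prior-independent mechanisms.

Section II gives definitions and tools. Section III solves the Hamming case. Section IV proves the main theorem, for squared error, and Section V computes the resulting price of not knowing the prior. Section VI concludes.

## II. Preliminaries and Notation

### A. Maximal Leakage

A mechanism is a Markov kernel $P$ from a data space to a standard Borel space $\mathcal Y$. Its maximal leakage is
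$$\mathcal L(P)=\log\inf\{\mu(\mathcal Y): \mu \text{ is a measure with } P(\cdot\mid x)\le\mu\text{ for all }x\}.$$
For finite alphabets this is the usual $\log\sum_y\max_xP(y\mid x)$. Logarithms are natural.

We use the following immediate properties. For every prior, $I(X;Y)\le\mathcal L(P)$. Post-processing does not increase leakage, and leakage is subadditive over conditionally independent outputs. If the output consists of a seed independent of $X$ and an $M$-valued function of $X$ and the seed, then the leakage is at most $\log M$.

### B. Sets of Priors

Let $\mathcal X_n$ be data spaces with a distortion measure $d$.

**Definition 1.** A *scheme* is a sequence $P=(P_n)$ of mechanisms with finite *rate* $\limsup_n\mathcal L(P_n)/n$. It *serves* a sequence of priors $\pi=(\pi_n)$ with distortion $\Delta$ if there are post-processing maps $\varphi_n$, which may depend on $\pi_n$, such that
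$$\Pr\{d(X,\varphi_n(Y))>\Delta+\varepsilon\}\to0\quad\text{for all }\varepsilon>0.$$

**Definition 2.** For $R>0$, let $\Pi(R,D)$ be the set of all $\pi$ that are served with distortion $D$ by some scheme of rate less than $R$. That scheme may depend on $\pi$. For a finite set $\mathcal A$ of pairs $(R,D)$, let $\Pi(\mathcal A)=\bigcap_{(R,D)\in\mathcal A}\Pi(R,D)$. We write $\Delta(P,\mathcal A)$ for the least distortion with which $P$ serves every $\pi\in\Pi(\mathcal A)$.

Thus $\mathcal A$ lists points on or above the known-prior tradeoff curve, and nothing else is assumed about the priors. For a single point we write $\Delta(P,R,D)$.

### C. Gaussian Observations

Let $X\in\mathbb R^n$ have a finite second moment, and let $Y$ be jointly distributed with $X$. Put $U_s=\sqrt sX+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $(X,Y)$, and define
$$I(s)=\tfrac1nI(X;U_s\mid Y),\qquad \operatorname{mmse}(s)=\tfrac1n\mathbb E\|X-\mathbb E[X\mid U_s,Y]\|^2 .$$

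**Lemma 3** ([19], [20]). *The function $\operatorname{mmse}$ is nonincreasing, $I'(s)=\operatorname{mmse}(s)/2$, and $e^{2I(s)}$ is concave. Hence, if $\tau$ is defined by $\operatorname{mmse}(s)=\tau/(1+\tau s)$, then*
$$I(s')-I(s)\le\tfrac12\log\frac{1+\tau s'}{1+\tau s}\quad\text{for all }s'\ge0. \tag{1}$$

Costa's theorem states that $\exp(\frac2nh(X+\sqrt tZ))$ is concave in $t$. The form above follows by taking the perspective of this function and then a geometric mean over $Y$. Inequality (1) is the tangent bound. If $\mathbb E\|X\|^2\le n$, a linear estimator shows that $\tau\le1$.

Throughout, let
$$\eta=n^{-1/20},\qquad \ell=\lceil n^{1/16}\rceil,\qquad \mathcal S=\{0,\eta,\dots,2\ell\eta\}.$$
We call a law of $(X,Y)$ *regular* if
$$\sum_{s\in\mathcal S}\mathbb E\big|\log p(U_s\mid Y)+h(U_s\mid Y)\big|\le n^{2/3}.$$
The next lemma splits any law into regular parts. It is a Gaussian analogue of the partitions into nearly uniform sets in [21].

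**Lemma 4.** *Suppose $\mathbb E\|X\|^2\le n$. There is a discrete function $T$ of $(X,Y)$ that, with probability $1-o(1)$, takes a value $t$ for which $\Pr\{T=t\}\ge e^{-\sqrt n}$ and the law of $(X,Y)$ given $T=t$ is regular.*

*Proof.* Let $\Lambda_s=-\log p(U_s\mid Y)-\frac n2\log2\pi\ge0$ and $\lambda_s=\mathbb E[\Lambda_s\mid X,Y]$. The gradient of $\Lambda_s$ in $Z$ is $\mathbb E[Z\mid U_s,Y]$. The Gaussian Poincaré inequality therefore gives $\mathbb E(\Lambda_s-\lambda_s)^2\le n$.

Put $T=(\lfloor\lambda_s\rfloor)_{s\in\mathcal S}$. Each coordinate is a nonnegative integer with mean at most $\frac n2\log(e(1+s))\le n^2$. As $|\mathcal S|\le n^{1/8}$ for large $n$, we get $H(T)\le n^{1/4}$.

By Bayes' rule, $\log p(U_s\mid Y,T)$ and $\log p(U_s\mid Y)$ differ by at most $2H(T)$ in $L^1$. So $\log p(U_s\mid Y,T)$ is within $2\sqrt n$ of a function of $T$ in $L^1$, and hence within $4\sqrt n$ of its conditional mean given $T$. The sum over $\mathcal S$ is at most $4n^{5/8}=o(n^{2/3})$. Markov's inequality, applied to this sum and to $-\log p(T)$, completes the proof. ∎

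We also need the Poisson matching lemma.

**Lemma 5** ([22]). *Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$, and let $\zeta_1<\zeta_2<\cdots$ be an independent unit-rate Poisson process. Let $w,q$ be probability densities with respect to $\nu$, and let $a=\arg\min_i\zeta_i/w(\xi_i)$. Then $\xi_a$ has density $w$. Given $\xi_a$, the expected number of indices that precede $a$ in the order of $\zeta_i/q(\xi_i)$ is at most $w(\xi_a)/q(\xi_a)$.*

## III. Datasets under Hamming Distortion

In this section a dataset has a fixed number $k$ of records, $\mathcal X_n=[q_n]^k$, and $d$ counts the records in which two datasets differ. The index $n$ only sets the scale of the leakage.

A *Hamming profile* is a nondecreasing concave function $f:\{0,\dots,k\}\to[0,\infty)$ with $f(0)=0$. Informally, $f(e)$ is what the output reveals to an analyst who lacks $e$ records. For $D\in\{0,\dots,k\}$, define
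$$\Delta_f(R,D)=\max\{e\le k: f(e)-f(D)<R\}.$$

**Theorem 6.**

*(a) For every Hamming profile $f$, there is a scheme $P$ of rate at most $f(k)$ with $\Delta(P,R,D)\le\Delta_f(R,D)$ for all $(R,D)$.*

*(b) Suppose $\frac1n\log q_n\to\infty$. For every scheme $P$, there is a Hamming profile $f$, with $f(k)$ at most the rate of $P$, such that $\Delta(P,R,D)\ge\Delta_f(R,D)$ for all $(R,D)$.*

*Proof.* **Upper bound.** By concavity, $f(e)=\sum_{j=1}^kb_j\min\{e,j\}$ with $b_j\ge0$. Let $Q_j=\lceil e^{nb_j}\rceil$. In layer $j$, map each record to a fingerprint in $[Q_j]$, and then hash the vector of fingerprints to one of $Q_j^j$ values. All maps are independent and uniformly random. The output consists of the maps and the $k$ hash values, so the leakage is at most $nf(k)+k^2\log2$.

Let $\pi\in\Pi(R,D)$. Its known-prior mechanism, after post-processing, is dominated by a measure $\mu$ on $\mathcal X_n$ of mass at most $e^{nr'}$, for some $r'<R$. With probability tending to one, the ball of radius $D$ around $X$ has $\mu$-measure at least $1/2$. Fix $r\in(r',R)$. Sampling from the normalized $\mu$ gives a set $C$ of at most $e^{nr}$ points that is within distance $D$ of $X$ with probability tending to one.

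Call $c\in C$ *consistent* if, in every layer $j>D$, the observed hash can be produced by changing at most $D$ fingerprints of $c$. The analyst outputs any consistent $c$. A point within distance $D$ of $X$ is consistent.

Now let $d(c,X)=e>D$. In layer $j>D$, the fingerprint vectors of $c$ and $X$ are within distance $D$ with probability at most $2^kQ_j^{D-e}$. Otherwise, each of the at most $2^kQ_j^D$ modifications produces the observed hash with probability $Q_j^{-j}$. Multiplying over the layers, $c$ is consistent with probability at most
$$2^{k(k+1)}e^{-n(f(e)-f(D))}.$$
If $e>\Delta_f(R,D)$, then $f(e)-f(D)\ge R>r$. A union bound over $C$ proves (a).

**Lower bound.** Let $X$ be uniform and put $h(E)=I(X_E;Y\mid X_{E^c})$ for $E\subseteq[k]$. As the records are independent, $h$ is monotone and submodular, and $h([k])\le\mathcal L(P_n)$. The average of $h(E)/n$ over the sets of size $e$ is therefore concave in $e$, as in Han's inequality. Let $f$ be its limit along a subsequence.

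Let $e=\Delta_f(R,D)\ge D$, and choose $r$ with $f(e)-f(D)<r<R$. By averaging, there are sets $F\subseteq E$ of sizes $D$ and $e$ with
$$h(E)-h(F)\le n(f(e)-f(D))+o(n).$$
Let $\Theta$ consist of a uniform value of $X_{E^c}$ and $M=\lceil e^{nr}\rceil$ independent uniform words on $E\setminus F$. Given $\Theta$, let $X_{E\setminus F}$ be the word with a uniform index $J$, and let $X_F$ be uniform. For each value of $\Theta$, this prior is served with distortion $D$ at rate $r$, by disclosing the word.

The analyst guesses a given record in $F$ with probability at most $e^{\mathcal L(P_n)}/q_n\to0$. With probability tending to one, the $M$ words have distinct symbols in every position. A correct guess of any record in $E\setminus F$ then places $J$ in a list of at most $k$ indices. Marginally $X$ is uniform, so
$$I(J;Y\mid\Theta)\le I(X_{E\setminus F};Y\mid X_{E^c})=h(E)-h(F).$$
By Fano's inequality for lists, such a guess succeeds with probability at most $(f(e)-f(D))/r+o(1)$, which is bounded away from one. Hence, for some values of $\Theta$, all $e$ records in $E$ are wrong with probability bounded away from zero. ∎

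**Corollary 7.** *Suppose $\frac1n\log q_n\to\infty$, and fix $R>0$.*

*(i) For integers $D\le\Delta<k$, the least rate that guarantees distortion $\Delta$ on $\Pi(R,D)$ is $R(\Delta+1)/(\Delta+1-D)$.*

*(ii) The least rate that guarantees distortion $\alpha D$ on $\Pi(R,D)$ for all $D$ is $kR$ when $\alpha=1$. For an integer $\alpha\ge2$, it lies between $\lfloor\lambda\rfloor R$ and $\lambda R$, where $\lambda=\log_\alpha(1+(\alpha-1)k)$.*

*Proof.* In (i), we need $f(e)-f(D)\ge R$ for $e=\Delta+1$. Concavity gives $f(e)-f(D)\le f(k)(e-D)/e$, with equality when $f(x)$ is proportional to $\min\{x,e\}$.

In (ii), we need $f(\alpha D+1)-f(D)\ge R$ whenever $\alpha D<k$. Summing along $0,\ 1,\ 1+\alpha,\ 1+\alpha+\alpha^2,\dots$ gives the lower bounds. The profiles $f(x)=Rx$ and $f(x)=R\log_\alpha(1+(\alpha-1)x)$ give the upper bounds. ∎

**Remark 8.** For $k=1$, ignorance of the prior costs nothing to first order, as the relabeling argument of [3] suggests. This is special to one record. By (i), if $D\ge1$, no scheme of rate $R$ can guarantee even one correct record on $\Pi(R,D)$.

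## IV. Ordering Mechanisms under Squared Error

From now on, $\mathcal X_n=\{x\in\mathbb R^n:\|x\|^2\le n\}$ and $d(x,y)=\|x-y\|^2/n$. All pairs in $\mathcal A$ have $D\in(0,1]$. Estimates may be projected onto $\mathcal X_n$, so we can assume $d\le4$.

**Definition 9.** A *profile* is a nondecreasing concave function $g:(0,1]\to[1,\infty)$. We write $f=\frac12\log g$. With $g'$ the left derivative, define
$$S(\tau)=\frac{g'(\tau)}{g(\tau)-\tau g'(\tau)},\qquad m_g(\tau)=\frac{\tau}{1+\tau S(\tau)}=\tau-2\tau^2f'(\tau),$$
$$\tau_g(\mathcal A)=\sup\{\tau\le1:f(\tau)-f(D)<R\text{ for all }(R,D)\in\mathcal A\},\qquad \Delta_g(\mathcal A)=m_g(\tau_g(\mathcal A)).$$

The denominator of $S$ is at least one, and $S$ is nonincreasing. Hence $m_g$ is increasing and left-continuous, and $m_g(\tau)\ge\tau/g(\tau)$. The tangent bound for $g$ reads
$$\frac{g(\sigma)}{g(\tau)}\le\frac{1+\sigma S(\tau)}{1+\tau S(\tau)}\quad\text{for all }\sigma\in(0,1]. \tag{2}$$
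Informally, an analyst whose uncertainty is Gaussian with variance $\tau$ learns $f(\tau)$ nats per coordinate and is left with error $m_g(\tau)$.

**Theorem 10.**

*(a) For every profile $g$, there is a scheme $P^g$ of rate at most $f(1)$ with $\Delta(P^g,\mathcal A)\le\Delta_g(\mathcal A)$ for all $\mathcal A$.*

*(b) For every scheme $P$, there is a profile $g$, with $f(1)$ at most the rate of $P$, such that $\Delta(P,\mathcal A)\ge\Delta_g(\mathcal A)$ for all $\mathcal A$.*

In particular, every scheme is dominated by some $P^g$, both in rate and on all sets $\Pi(\mathcal A)$ at once. Any family of requirements "distortion $\Delta_i$ on $\Pi(\mathcal A_i)$" is feasible at rate $R'$ if and only if some profile with $f(1)\le R'$ has $\Delta_g(\mathcal A_i)\le\Delta_i$ for all $i$.

### A. The Layered Mechanism

Define
$$c(s)=\sup_{\sigma\in(0,1]}\big[f(\sigma)-\tfrac12\log(1+s\sigma)\big].$$
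This function is nonnegative and nonincreasing, and $c(0)=f(1)$. By (2),
$$c(S(\tau))=f(\tau)-\tfrac12\log(1+\tau S(\tau)). \tag{3}$$
We will also need that
$$c(s)-c(s')\ge\tfrac12\log\frac{1+\tau s'}{1+\tau s}\quad\text{whenever }s<s'\le S(\tau). \tag{4}$$
Indeed, for $\sigma<\tau$, (2) gives $g(\sigma)/g(\tau)\le(1+s'\sigma)/(1+s'\tau)$. So the supremum defining $c(s')$ may be restricted to $\sigma\ge\tau$. On that range, $(1+s'\sigma)/(1+s\sigma)$ is smallest at $\sigma=\tau$, which proves (4).

Let $w(\cdot\mid x)$ be the density of $\mathcal N(\sqrt\eta x,I_n)$ with respect to $\nu=\mathcal N(0,I_n)$, and let $b=\lceil n^{1/40}\rceil$. On input $x$, the mechanism $P^g_n$ does the following.

1. For $l=1,\dots,\ell$, it draws an independent Poisson process as in Lemma 5. It selects an index $a_l$ using $w(\cdot\mid x)$, and we call the selected point $V_l$.
2. It hashes $(a_1,\dots,a_l)$ with a uniformly random function into a set of size $M_l=\lceil\exp(n[c((l-1)\eta)-c(l\eta)])\rceil$.
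3. It draws $W_1,\dots,W_{b+1}$ independently from $\mathcal N(\sqrt\eta x,I_n)$.
4. It outputs the processes, the hash functions, the $\ell$ hash values and $W_1,\dots,W_{b+1}$.

The hash values leak at most $\sum_l\log M_l\le nf(1)+\ell\log2$.

For the $W_r$, put $\rho=(b+1)\eta$, which tends to zero. Their likelihood ratio against pure noise is at most $\exp(\sqrt\rho\,(n+\|\bar W\|^2)/2)$, where $\bar W=\sum_rW_r/\sqrt{b+1}$. Under pure noise this bound has mean $e^{n\sqrt\rho/2}(1-\sqrt\rho)^{-n/2}=e^{o(n)}$. Thus the rate is at most $f(1)$.

### B. Upper Bound

*Proof of Theorem 10(a).* Fix $\pi\in\Pi(\mathcal A)$ and $\varepsilon>0$. Write $\tau^*=\tau_g(\mathcal A)$ and $\Delta=m_g(\tau^*)$. The analyst will build a short list of estimates and use $W_{b+1}$ to choose among them.

**Step 1: Splitting the prior.** Apply Lemma 4 to $X\sim\pi_n$, with $Y$ constant. For $(R,D)\in\mathcal A$, let $\hat Y$ be the post-processed output of the known-prior scheme. There is a $\delta>0$ such that its leakage is at most $n(R-\delta)$ for large $n$.

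Since $\mathbb E(d(X,\hat Y)-D)_+\to0$, we have $\mathbb E[d(X,\hat Y)\mid T=t]\le D+o(1)$ outside a set of values $t$ of vanishing probability. For the conditional prior given such a $t$, we use $I(X;U_s)\le I(X;\hat Y)+I(X;U_s\mid\hat Y)$ and (1) to get
$$I(s)\le R-\delta+\tfrac12\log(1+sD)+o(1). \tag{5}$$
Call $t$ *good* if it satisfies the conclusion of Lemma 4, and (5) for all pairs in $\mathcal A$. There are at most $e^{\sqrt n}$ good values, and their total probability is $1-o(1)$. Steps 2–4 are carried out under the conditional prior given a good $t$, and all estimates are uniform in $t$.

Let $V_1,V_2,\dots$ be conditionally i.i.d. with density $w(\cdot\mid X)$, let $q(v_l\mid v_{<l})$ be their predictive density, and put
$$\imath_l=\sum_{u\le l}\log\frac{w(V_u\mid X)}{q(V_u\mid V_{<u})}.$$
The normalized sum of $V_1,\dots,V_l$ is a sufficient statistic distributed as $U_{l\eta}$. So $\imath_l$ is distributed as $\log\phi(Z)-\log p(U_{l\eta})$, where $\phi$ is the standard normal density. Regularity gives
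$$\sum_{l\le2\ell}\mathbb E|\imath_l-nI(l\eta)|\le2n^{2/3}. \tag{6}$$

**Step 2: Choosing the number of layers.** Let $j$ be the largest minimizer of $F(l)=I(l\eta)+c(l\eta)$ over $0\le l\le\ell$. Put $s=j\eta$, and define $\tau\in[0,1]$ by $\operatorname{mmse}(s)=\tau/(1+\tau s)$. We claim that
$$\operatorname{mmse}(s)\le\Delta+\eta. \tag{7}$$
We may assume $\tau>0$. By (1) with $s'=0$ and the definition of $c$,
$$F(j)\ge\tfrac12\log(1+\tau s)+c(s)\ge f(\tau).$$
Next, evaluate $F$ at the first grid point above $S(D)$, which exists because $\ell\eta\to\infty$. Then (3) and (5) give $F(j)\le f(D)+R-\delta+o(1)$ for every $(R,D)\in\mathcal A$. Hence $\tau\le\tau^*$ for large $n$.

If $s+\eta\le S(\tau^*)$, then (1), together with (4) at $\tau^*$, gives $F(j+1)\le F(j)$. This contradicts the choice of $j$. So $s>S(\tau^*)-\eta$, and (7) follows from $\operatorname{mmse}(s)\le\tau^*/(1+\tau^*s)$.

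**Step 3: Decoding $j$ layers.** The analyst grows a tree of index sequences. Given a sequence of length $l-1$ with points $v_{<l}$, she orders the $l$th process according to $q(\cdot\mid v_{<l})$, as in Lemma 5. She keeps the first
$$N_l=\big\lceil\exp\big(n[I(l\eta)-I((l-1)\eta)]+3n^{3/4}\big)\big\rceil$$
indices. By (6), with probability $1-o(1)$ we have $|\imath_l-nI(l\eta)|\le n^{3/4}$ for all $l$. Lemma 5 and Markov's inequality then show that $(a_1,\dots,a_j)$ is in the tree with probability $1-o(1)$.

She discards the sequences that disagree with any of the first $j$ hash values. A sequence that first differs from the true one in layer $l$ survives with probability $\prod_{u=l}^jM_u^{-1}$. The expected number of wrong survivors is therefore at most
$$\sum_{l=1}^j\prod_{u=l}^j\frac{N_u}{M_u}\le\sum_{l=1}^j\exp\big(n[F(j)-F(l-1)]+4\ell n^{3/4}\big)\le\ell\, e^{4\ell n^{3/4}}.$$
She keeps at most $\exp(n^{7/8})$ survivors. With probability $1-o(1)$, they include the true sequence and hence reveal $V_1,\dots,V_j$.

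**Step 4: Estimating with high probability.** Rename $W_r$ as $V_{j+r}$ for $r\le b$. Let $E_0$ be the sure event, and define recursively
$$\hat X_r=\mathbb E[X\mid V_{\le j+r},E_{r-1}],\qquad E_r=E_{r-1}\cap\{d(X,\hat X_r)>\Delta+2\varepsilon\}.$$
Here $\hat X_r$ is computed under the law conditioned on $E_{r-1}$, so it is a function of $V_{\le j+r}$ alone. The event $E_{r-1}$ is determined by $(X,V_{<j+r})$, so conditioning on it does not change the noise in $V_{j+r}$.

Suppose $\Pr(E_{r-1})\ge\varepsilon$. By Lemma 3, (6) and (7),
$$\begin{aligned}\frac{n\eta}2\,\mathbb E[d(X,\hat X_r)\mid E_{r-1}]&\le I(X;V_{j+r}\mid V_{<j+r},E_{r-1})\\&\le\mathbb E[\imath_{j+r}-\imath_{j+r-1}\mid E_{r-1}]\le\frac{n\eta}2(\Delta+\eta)+\frac{2n^{2/3}}\varepsilon .\end{aligned}$$
For large $n$, the conditional mean distortion is thus at most $\Delta+\varepsilon$. Markov's inequality gives $\Pr(E_r\mid E_{r-1})\le(\Delta+\varepsilon)/(\Delta+2\varepsilon)$. Since $b\to\infty$, we get $\Pr(E_b)\le\varepsilon$ for large $n$.

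**Step 5: Selecting an estimate.** The analyst computes $\hat X_1,\dots,\hat X_b$ for every good $t$ and every retained survivor. The resulting list has at most $\exp(2n^{7/8})$ points of $\mathcal X_n$. With probability at least $1-\varepsilon-o(1)$, one of them is within distortion $\Delta+2\varepsilon$ of $X$.

She outputs the point $y$ of the list that minimizes $\|W_{b+1}-\sqrt\eta y\|$. Writing $W_{b+1}=\sqrt\eta X+Z$,
$$\|W_{b+1}-\sqrt\eta y\|^2-\|Z\|^2=n\eta\,d(X,y)+2\sqrt\eta\,\langle Z,X-y\rangle .$$
The noise $Z$ is independent of $X$ and the list. By a union bound, with probability $1-o(1)$ the last term is $O(\sqrt\eta\,n^{15/16})=o(n\eta)$ for all $y$ in the list. So her choice is within $o(1)$ of the best one.

The mechanism does not depend on $\varepsilon$. Letting $\varepsilon\to0$ slowly in the post-processing completes the proof. ∎

### C. Lower Bound

*Proof of Theorem 10(b).* Let $R'$ be the rate of $P$. Extend $P_n$ to $\mathbb R^n$ by first projecting the input onto $\mathcal X_n$, which does not change the leakage.

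**Step 1: Extracting a profile.** Let $X\sim\mathcal N(0,I_n)$, let $Y$ be the output, and apply Lemma 4. Call $t$ *good* if it satisfies the conclusion of the lemma and $\mathbb E[\,|\|X\|^2-n|\mid T=t]\le n^{2/3}$. The good values have total probability $1-o(1)$.

Let $I_t(s)=\frac1nI(X;U_s\mid Y,T=t)$. With $s=1/\tau-1$, define
$$f_t(\tau)=R'+I_t(s)-\tfrac12\log(1+s),\qquad g_t(\tau)=e^{2f_t(\tau)}=e^{2R'}\tau\, e^{2I_t(1/\tau-1)}. \tag{8}$$
By Lemma 3, $g_t$ is a perspective of a concave function, so it is concave. Also $g_t(1)=e^{2R'}$. For good $t$, (1) gives $g_t\le e^{2R'}(1+o(1))$.

The unconditional law of $U_s$ is $\mathcal N(0,(1+s)I_n)$. Hence, for good $t$ and $s\in\mathcal S$, regularity gives
$$\log\frac{p(Y,T\mid U_s)}{p(Y,T)}=\log\frac{p(U_s\mid Y,T)}{p(U_s)}=n(R'-f_t(\tau))+o(n) \tag{9}$$
in $L^1$ given $T=t$. For the conditional expectations, (9) holds for every $s\ge0$.

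Let $\bar\mu$ be a normalized measure dominating $P_n$, taken from a measure of mass at most $e^{\mathcal L(P_n)+1}$. By data processing, the conditional expectation of (9) is at most
$$D(P_{XY\mid T=t}\,\|\,P_X\times\bar\mu)\le\mathcal L(P_n)+1+\sqrt n.$$
Thus $g_t\ge1-o(1)$.

Concave functions from $(0,1)$ to a fixed bounded interval form a compact set under locally uniform convergence. So, along a subsequence, the law of $g_T$ given that $T$ is good converges. Fix $g$ in the support of the limit.

Then $g$ is concave and $1\le g\le e^{2R'}$. It is nondecreasing, because each $g_t$ is concave and within $o(1)$ of its maximum at $\tau=1$. Extended continuously to $\tau=1$, it is a profile with $f(1)\le R'$. Along the subsequence, $g_T$ lies in any fixed neighborhood of $g$ with probability bounded away from zero. Note that $g$ does not depend on $\mathcal A$.

**Step 2: A hard prior.** Fix $\mathcal A$ and $0\le\Delta<\Delta_g(\mathcal A)$. Choose $\tau_0<\tau_g(\mathcal A)$ and $\varepsilon,\kappa\in(0,1)$ such that, with $s_0=1/\tau_0-1$,
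$$m_g\Big(\frac1{1+s_0+\kappa}\Big)>\Delta+3\varepsilon,\qquad f(\tau_0)-f(D)+3\kappa<R\quad\text{for all }(R,D)\in\mathcal A.$$
Let $\tau_1>\dots>\tau_k$ be the values $D<\tau_0$ that occur in $\mathcal A$, and put $r_i=f(\tau_0)-f(\tau_i)+3\kappa$.

We round each $\tau_i$, including $\tau_0$, so that $s_i=1/\tau_i-1\in\mathcal S$. This changes it by $o(1)$, which we suppress. Let $\mathcal T$ be the set of good $t$ with $|f_t-f|<\kappa\varepsilon/4$ on a compact interval that contains all these variances, and $1/(1+s_0+\kappa)$, in its interior. Then $\Pr\{T\in\mathcal T\}\ge p_0>0$ along the subsequence.

Build a random tree $\Theta$ with root $A_0\sim\mathcal N(0,(1-\tau_0)I_n)$. Each node at level $i$ equals its parent plus independent $\mathcal N(0,(\tau_{i-1}-\tau_i)I_n)$ noise. The branching is uniform within each level, and level $i$ has $N_i$ nodes, where $nr_i\le\log N_i\le nr_i+O(1)$.

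Choose a uniform path $A_0,\dots,A_k$, and let $X$ be $A_k$ plus independent $\mathcal N(0,\tau_kI_n)$ noise. Marginally, $X\sim\mathcal N(0,I_n)$, and $A_i$ is a multiple of an observation $U_{s_i}$. Generate $(Y,T)$ from $X$ as in Step 1.

Our prior is the law of the projection of $X$, given $\Theta$. On average over $\Theta$, disclosing the nearest node at level $i$ achieves distortion $\tau_i+o(1)$ with probability $1-o(1)$, at rate $r_i$. For pairs with $D\ge\tau_0$, the constant $A_0$ suffices.

**Step 3: The tree cannot be detected.** Let $W=\sqrt\kappa X+Z'$ be an auxiliary observation with independent standard Gaussian noise, and put $O=(Y,T,W)$. We claim that
$$\mathbb E\Big[\mathbb 1\{T\in\mathcal T\}\log\frac{p(O\mid\Theta)}{p(O\mid A_0)}\Big]=o(n). \tag{10}$$
The left side is an average of divergences, so only an upper bound is needed. We use the Jensen argument from channel resolvability [23].

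The density $p(O\mid\Theta)$ is an average over the leaves. Condition on the true path and on $O$. At most a fraction $1/N_i$ of the leaves have their last common ancestor with the true leaf at level $i$. Each of these contributes $p(O\mid A_i)$ in expectation. By Jensen's inequality, the left side of (10) is at most
$$\log(k+1)+\sum_{i=1}^k\mathbb E\Big[\mathbb 1\{T\in\mathcal T\}\Big(\log\frac{p(O\mid A_i)}{p(O\mid A_0)}-nr_i\Big)_+\Big].$$

We split the log-ratio into its $(Y,T)$ part and its $W$ part. By (9), on $\mathcal T$ the first part is at most $n(f(\tau_0)-f(\tau_i)+\kappa/2)$, up to an error that is $o(n)$ in $L^1$. The second part equals
$$\log\frac{p(W\mid A_i,Y,T)}{\phi(Z')}+\log\frac{\phi(Z')}{\phi(W)}+\log\frac{\phi(W)}{p(W\mid A_0,Y,T)}.$$
The first and third ratios have mean at most one, so the positive parts of their logarithms have mean at most one. The middle term is $\kappa\|X\|^2/2+\sqrt\kappa\langle Z',X\rangle$, which is $n\kappa/2+o(n)$ in $L^1$. As $r_i$ includes a margin of $3\kappa$, (10) follows.

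**Step 4: The distortion.** Given $X$, the observation $W$ is independent of $(\Theta,Y,T)$. Therefore
$$I(X;W\mid\Theta,Y,T=t)=n[I_t(s_0+\kappa)-I_t(s_0)]-I(\Theta;W\mid A_0,Y,T=t). \tag{11}$$
We bound each of the three terms.

- The last term, weighted by $\Pr\{T=t\}$ and summed over $\mathcal T$, is at most the left side of (10), by the chain rule.
- The function $s\mapsto f(\frac1{1+s})+\frac12\log(1+s)$ has derivative $\frac12m_g(\frac1{1+s})$ almost everywhere. By (8), the bracket is therefore at least $\frac\kappa2(\Delta+2\varepsilon)$ for $t\in\mathcal T$.
- By Lemma 3, the left side is at most $\frac{n\kappa}2\mathbb E[d(X,\hat X)\mid T=t]$, for every estimate $\hat X=\hat X(Y,\Theta)$.

Together these give
$$\mathbb E[d(X,\hat X)\,\mathbb 1\{T\in\mathcal T\}]\ge(\Delta+2\varepsilon)\Pr\{T\in\mathcal T\}-o(1).$$
Replacing $X$ by its projection changes the left side by $o(1)$ and makes $d\le4$. Hence every estimate has distortion above $\Delta+\varepsilon$ with probability at least $\varepsilon p_0/4-o(1)$.

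This holds on average over $\Theta$, also when the post-processing is optimized separately for each value of $\Theta$. (Restricting estimates to a fine finite net makes that choice measurable.) The known-prior mechanisms of Step 2 fail with vanishing average probability. We can therefore fix values of $\Theta$ for which both statements hold, with $\varepsilon p_0/8$ as the lower bound. Using point masses outside the subsequence, we obtain $\pi\in\Pi(\mathcal A)$ that $P$ does not serve with distortion $\Delta$. ∎

**Remark 11.** Theorems 6 and 10 also hold for fixed-length compression with shared randomness. Such a code has leakage at most its length. Conversely, rejection sampling from the dominating measure simulates a mechanism of leakage $\mathcal L$ with $\mathcal L+O(\log n)$ nats, up to vanishing total variation.

## V. The Price of Not Knowing the Prior

Theorem 10 reduces mechanism design to a problem about concave functions. We first solve it for a single set of priors.

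**Corollary 12.** *The least value of $\Delta(P,R,D)$ over schemes of rate at most $R'$ is $e^{-2R'}$ if $R'\le R$. If $R'>R$, it is*
$$\min\Big\{e^{-2R'},\ D\,\frac{1-e^{-2R'}}{e^{2(R'-R)}-1}\Big\}.$$
*In particular, the least rate that guarantees the known-prior distortion $D$ on $\Pi(R,D)$ is*
$$\min\Big\{\tfrac12\log\tfrac1D,\ \ R+\tfrac12\log\big(1+\sqrt{1-e^{-2R}}\big)\Big\}.$$

*Proof.* Put $u=e^{2R'}$. Let $\bar\tau=1$ if $R'\le R$, and otherwise let $\bar\tau=\min\{1,D(u-1)/(ue^{-2R}-1)\}$.

**Lower bound.** For $D<\tau<\bar\tau$, concavity gives $g(D)\ge1+(g(\tau)-1)D/\tau$. Hence
$$\frac{g(\tau)}{g(D)}\le\frac u{1+(u-1)D/\tau}<e^{2R}.$$
So $\tau_g\ge\bar\tau$, and $\Delta_g\ge\bar\tau/u$.

**Upper bound.** The profile $g(\tau)=\min\{u,1+(u-1)\tau/\bar\tau\}$ has $\tau_g=\bar\tau$ and $\Delta_g=\bar\tau/u$.

The last formula follows by solving $\bar\tau/u\le D$ for $u$. ∎

At equal budgets $R'=R$, the guarantee is therefore no better than what can be offered to an analyst with no knowledge at all. Less than half a bit of extra leakage per coordinate restores the known-prior distortion, provided that the curator knows $D$. If she does not, the price is unbounded.

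**Corollary 13.** *Let $R>0$, $\alpha\ge1$ and $D_0\in(0,1)$, and let $\beta\in(0,1)$ solve $(1-\beta)e^{2R/\beta}=\alpha$. Let $R^*$ be the least rate at which one scheme guarantees distortion $\alpha D$ on $\Pi(R,D)$ for all $D\in[D_0,1]$. Then*
$$-R\ \le\ R^*-\frac\beta2\log\frac1{D_0}\ \le\ \frac12\log\frac1{1-\beta}.$$

*Proof.* **Upper bound.** Take $g(\tau)=(\tau/D_0)^\beta/(1-\beta)$ for $\tau\ge D_0$, and continue it below $D_0$ by its tangent line, which has intercept one. For $D\ge D_0$, we have $\tau_g\le De^{2R/\beta}$ and $m_g(\tau_g)=(1-\beta)\tau_g\le\alpha D$.

**Lower bound.** Let $g$ meet all the requirements. Fix $\beta'\in(0,\beta)$, and let $\tau$ maximize $\psi(\sigma)=\frac{\beta'}2\log\sigma-f(\sigma)$ on $[D_0,1]$.

Suppose that $D=\tau e^{-2R/\beta}\ge D_0$. Then $\psi(D)\le\psi(\tau)$ gives $f(\tau)-f(D)\le R\beta'/\beta<R$. The left derivative of $\psi$ at $\tau$ is nonnegative, so $m_g(\tau)\ge(1-\beta')\tau>\alpha D$. This contradicts the requirement at $D$.

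Hence $\tau<D_0e^{2R/\beta}$, and
$$f(1)=-\psi(1)\ge-\psi(\tau)\ge\frac{\beta'}2\log\frac1{D_0}-R .$$
Letting $\beta'\to\beta$ completes the proof. ∎

**Example 14.** Let $R$ be a quarter of a bit per coordinate. For any one given $D$, a rate of $0.57$ bit matches the known-prior distortion on all of $\Pi(R,D)$. To match it for all $D\ge D_0$ at once, take $\alpha=1$, which gives $\beta=1/2$. The required rate is then $\frac14\log(1/D_0)+O(1)$. This is half the rate needed to publish arbitrary data at resolution $D_0$.

## VI. Conclusions

We characterized the guarantees that one mechanism with bounded maximal leakage can give to analysts with arbitrary priors. For Hamming distortion on large alphabets, and for squared error in high dimension, these guarantees are described exactly by a concave profile, and layered hashing realizes every profile. Not knowing the prior has a modest price when the attainable distortion is known. The price grows logarithmically with the range of distortions that must be served.

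Three questions remain open. Theorem 6(a) holds for every alphabet, but its converse needs large alphabets, so the exact answer for binary records is not known. Our guarantees hold with high probability, and under constraints on expected distortion it may help to randomize over profiles. Finally, neither the mechanisms nor the post-processing maps constructed here are computationally efficient.
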